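# Critical slowing down and the scaling law of Boolean-weight optimization in random reservoirs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boolean Coordinate Descent trains the readout of a hardware reservoir from error measurements alone. It has been argued to converge exponentially, in a number of epochs linear in the number $N$ of neurons, whatever the task. Here we determine its convergence time for Gaussian reservoirs when errors are compared at a finite resolution. If there are $T$ training samples and $n\le T/\log^5 n$ weights need to change, a local minimum is reached after $N^{1+o(1)}(1+n^{3/2}/T)$ epochs. Linear scaling therefore fails when $T$ is polynomially smaller than $n^{3/2}$, and training can take $N^{3/2+o(1)}$ epochs when $T=N$. We also give a selection rule that finds the same weights with $N+O(n\log^3 n)$ measurements.

## 1 Introduction

Physical neural networks are easy to run and hard to inspect. In a photonic reservoir computer, a fixed network produces many signals in parallel and only their readout is trained. When the readout is a micro-mirror array, the weights are Boolean and the only cheap observable is the output error. The natural training method is then Coordinate Descent (CD): invert one weight, measure, and keep the inversion if it helped [2].

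Each epoch costs a measurement, so the method is useful at scale only if the number of epochs grows slowly with $N$. Andreoli, Chrétien, Porte and Brunner [1] argued that exponential convergence and linear scaling are intrinsic to Boolean CD and hold for every task. They specialized their scaling law to state matrices with independent centered entries and $T$ comparable to $N$. They also proposed to accelerate learning through the choice of update rule.

Here we compute the convergence time for such a reservoir, with upper and lower bounds whose exponents match. We take into account that hardware compares errors at a finite resolution. The learning curve starts exponentially. The descent then drives itself to a critical state, in which each accepted inversion makes about one further inversion profitable. It stays there until a finite-size fluctuation stops it. This second stage can dominate the training time, and a simple change of the update rule removes its cost.

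## 2 Boolean learning at finite resolution

Let $a_i\in\mathbb R^T$ be the signal of neuron $i$ on the training samples, and let $\mathcal E=[a_1,\dots,a_N]$. For a target $\mathcal T\in\mathbb R^T$ and weights $W\in\{0,1\}^N$, the error is
$$\Phi(W)=\frac1T\|\mathcal T-\mathcal EW\|^2 .$$

### 2.1 The learning algorithm

Fix a resolution $\eta>0$. An epoch has three parts.

**I. Mutation.** Select a neuron and invert its weight, obtaining $\widetilde W$.

**II. Error signal.** Measure the shortfall $\Delta=\eta+\Phi(\widetilde W)-\Phi(W)$.

**III. Descent action.** Accept $\widetilde W$ if $\Delta<0$, and otherwise restore $W$.

Uniform selection with $\eta=0$ is the Markovian descent of [1].

### 2.2 Observations in hardware

Experiments with up to 961 neurons show roughly exponential learning curves and a convergence time roughly proportional to $N$ [1,3,4]. The mean of the output is removed before the error is computed [4], which motivates centered signals. Small changes of the error are hidden by the noise floor, and $\eta$ is a deterministic model of this limit.

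## 3 Descent methods on random landscapes

Random CD is well understood for convex problems [5]. On the hypercube, local search can take exponentially many steps [6]. For Max-Cut on the complete graph, random perturbation of the couplings gives a polynomial upper bound of high degree [7]. Descent in the Sherrington–Kirkpatrick model has been simulated extensively [9]. The rigorous theory of [8] describes a block version of sequential dynamics for a bounded number of sweeps. We know of no earlier proof of a sharp superlinear exponent for the stopping time of such a descent with dense random couplings.

Our proof draws on ideas from physics. The diffusion of local fields during descent appears in [10], and marginal stability and pseudogaps are reviewed in [11]. The closest work concerns the Hébraud–Lequeux equation for amorphous solids [12]. For that continuum model, Sollich, Olivier and Bresch [13] obtained a $t^{-2}$ decay of the activity by formal asymptotics. The $1/t$ term in (3) below is the counterpart of their law. Our subject is the finite algorithm with fixed random couplings, including the onset of this stage and its termination.

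We also borrow three techniques. Replacing a process by a Markov process with the same marginals follows Gyöngy [14]. Computing a survival exponent as an eigenvalue is standard in persistence theory [15]. Skipping coordinates whose status cannot yet have changed is the principle of StingyCD for convex problems [16].

## 4 Analysis of the algorithm

Let $\mathcal E$ have independent standard Gaussian entries, let $\mathcal T$ be deterministic, and start from $W=0$. With $g$ standard normal, put
$$z=\frac{(1+\eta)T}{2\|\mathcal T\|},\qquad n=N\,\mathbb P(g>z).$$
The descent will turn out to change $(1+o(1))n$ weights. We assume
$$z\ge1,\qquad n\log^5n\le T,\qquad N,T\le n^{10},\qquad \sqrt{n/T}\,\log^2n\le\eta\le1. \tag{1}$$
"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. We write $x=n^{\pm\gamma}y$ for $n^{-\gamma}y\le x\le n^\gamma y$.

**Definition.** A configuration is a *local minimum* if no single inversion lowers $\Phi$ by more than $\eta$.

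### 4.1 The two algorithms

**Algorithm 1 (Markovian descent).** At each epoch, select a neuron uniformly at random.

**Algorithm 2 (screened descent).** Initially all neurons are awake. While some neuron is awake:

1. Select an awake neuron uniformly at random and perform an epoch.
2. If the inversion is accepted, retire that neuron.
3. Otherwise let it sleep until $1+\lfloor T\Delta^2/\log^2N\rfloor$ further inversions have been accepted.

Algorithm 2 uses only the shortfalls that the hardware already measures.

### 4.2 Main results

For Algorithm 1, let $K$ be the epoch at which a local minimum is reached. Let $\mathcal N(k)$ be the number of acceptances after epoch $k$, and $\Phi^{(k)}$ the error at that epoch.

**Theorem 1.** *Assume (1) and fix $\gamma>0$. With high probability,*
$$K=n^{\pm\gamma}\,N\Big(1+\frac{n^{3/2}}T\Big). \tag{2}$$
*Moreover, simultaneously for all $t=k/N\le n^{3/2-\gamma}/T$,*
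$$\mathcal N(k)=n^{\pm\gamma}\Big(ne^{-t}+\frac{n^3}{T^2(1+t)}\Big). \tag{3}$$
*If $\eta$ is fixed, then (3) also holds for the excess error $\Phi^{(k)}-\Phi^{(K)}$.*

**Theorem 2.** *Assume (1). The algorithms can be coupled so that, with high probability, they accept the same inversions in the same order and Algorithm 2 stops after at most $N+Cn\log^3n$ epochs.*

For example, take $T=N$, any fixed $\eta\in(0,1]$, and any target whose norm gives $n=N/\log^5N$. Then $K=N^{3/2+o(1)}$, whereas Algorithm 2 needs $(1+o(1))N$ epochs.

If instead $z=1$, about 16% of the weights change. For $T=N^p$ with $1<p<10$, we obtain
$$K=N^{\max(1,\;5/2-p)+o(1)} .$$
This remains true at polynomially fine resolution, down to the limit in (1).

## 5 Discussion

Each acceptance moves every other shortfall by a random amount of order $T^{-1/2}$. The shortfalls therefore diffuse, and a weight is inverted when it is selected on the wrong side of zero.

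At first, most acceptances come from weights that were profitable from the start. Their number decays as $ne^{-t}$. Weights close to the threshold are depleted more slowly, and they take over when about $n_c=n^3/T^2$ acceptances remain. The descent is then critical and lasts about $\sqrt{n_c}$ sweeps of $N$ epochs. Algorithm 1 spends nearly all of this time retesting weights far from the threshold. Algorithm 2 omits those tests.

The result has definite limits. The condition on $\eta$ ensures that no weight is inverted twice. If second inversions are forbidden, the same proof gives (2) and (3) at $\eta=0$. The unrestricted case $\eta=0$ with a random start, as formulated in [1], remains open. So does the greedy selection rule of [1].

Assumption (1) also describes a weakly coupled regime, in which training removes only a small fraction of the initial error. The experimental reservoirs have correlated neurons and lie outside it. We make no claim about their measured curves.

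## 6 Conclusion

At finite resolution, exponential convergence and linear scaling are not task-independent properties of Boolean CD. For Gaussian reservoirs satisfying (1), the number of sweeps is governed by the ratio $n^{3/2}/T$. Storing one sleep counter per neuron restores nearly linear training time without changing the trained weights.

## Appendix A: Proof of Theorem 1

Constants $c,C$ may change from line to line, and $n$ is large. Put $\ell=\log n$, $R=\|\mathcal T\|$ and
$$\epsilon=\ell/\sqrt n,\qquad b=C_0\ell\sqrt{n/T},\qquad J=z\sqrt{nT}/R,$$
where $C_0$ is a large constant. Since $1\le z\le C\sqrt\ell$,
$$T/(C\sqrt\ell)\le R\le T,\qquad \sqrt{n/T}\le J\le C\ell\sqrt{n/T},\qquad J\ell\to0,\qquad b\ell\to0 .$$

### A.1 A test neuron

Give each neuron a Poisson clock of rate one, and let the rings be the epochs. W.h.p. epoch $k$ occurs at time $(1+o(1))k/N$, uniformly for $k\ge N$. For now, ignore rings of neurons that are already on, and stop after at most $2n$ acceptances. Both restrictions will be removed.

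Let $\hat a_1,\dots,\hat a_M$ be the accepted columns, and put $r_m=\mathcal T-\sum_{j\le m}\hat a_j$. *Stage $m$* is the period with exactly $m$ acceptances, and $t_m$ is its duration. An off neuron with column $a$ is accepted at a ring in stage $m$ exactly when its *margin*
$$y_m(a)=\frac{\|a\|^2+\eta T-2\langle a,r_m\rangle}{2\sqrt{nT}}$$
is negative. Note that $y_{m+1}(a)-y_m(a)=\langle a,\hat a_{m+1}\rangle/\sqrt{nT}$. A stage containing a negative margin ends at rate at least one, so w.h.p. $t_m\le3\ell$ for all $m<M$.

The *history* records the times, labels and columns of the acceptances. A *test neuron* has an independent column $a$ and clock, and does not affect the process. It dies at its first ring with negative margin. Let $S(t)$ be its survival probability given the history.

The likelihood of a history factorizes over neurons. Hence, given the history, the off neurons are independent copies of the test neuron conditioned to be alive. This has two consequences.

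First, acceptances in stage $m$ have intensity $(N-m)(-S'/S)$. The values of $1-S$ at the acceptance times can therefore be realized as the first order statistics $U_1<\dots<U_M$ of $N$ uniform variables, with $1-S\le U_{M+1}$ throughout. Set $U_0=0$. By Bernstein's inequality, w.h.p.
$$|N(U_{m'}-U_m)-(m'-m)|\le C\sqrt{\ell(m'-m)}+C\ell\qquad(m<m'). \tag{4}$$
Since $n\le0.16N$, this gives $1-S\le3n/N<1/2$ and $(N-m)/S=N+O(\sqrt{n\ell})$.

Second, a column accepted at time $t$ has the law of $a$ given that the test neuron is alive with negative margin. This event has probability $-S'(t)$, which decays exponentially at rate one within each stage. The probability of any acceptance while $-S'<n^{-20}$ is thus $O(nN\cdot n^{-20})$. Discarding this event:

> **(D)** Given the earlier history and its acceptance time, each $\hat a_m$ has density at most $n^{20}$ with respect to the standard Gaussian law.

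In particular, w.h.p. $\|\hat a_m\|^2=T+O(\sqrt{T\ell})$ and $|\langle\hat a_m,r_j\rangle|\le C\sqrt\ell R$ for all $j<m$. Here we used $\|r_j\|\le R$. It follows that $\langle\mathcal T,r_j\rangle\ge R^2/2$ for all $j$, and that each acceptance lowers $\Phi$ by an amount between $\eta$ and $C\sqrt\ell$.

**Lemma 1.** *W.h.p. no neuron that is on can ever be switched off.*

*Proof.* Switching off $\hat a_i$ in stage $m\ge i$ raises $\Phi$ by more than $\eta-2\Sigma_m/T$, where
$$\Sigma_m=\sum_{i<j\le m}\langle\hat a_i,\hat a_j\rangle .$$
By (1), it suffices to prove $|\Sigma_m|\le C\ell\sqrt{nT}$. Stop at the first failure of this bound or of the bounds above. Until then, $|\langle\hat a_i,r_j\rangle|\le C\sqrt\ell T$ for all $j\le m$.

Let $\mathbf d=\mathbb E[a\,\mathbf 1_{\rm dead}]$, computed given the current history. Since the death probability is at most $3n/N$, Gaussian tails give $\|\mathbf d\|\le C\sqrt\ell\,n/N$.

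Suppose that $\langle v,r_j\rangle\ge0$ for all $j\le m$. If $\langle a,v\rangle<0$, reflecting $a$ in $v^\perp$ preserves its norm and increases none of its margins. A dead neuron stays dead under this reflection, so $\langle v,\mathbf d\rangle\ge0$. Applying this to $v=C\sqrt\ell\,TR^{-2}\mathcal T\pm\hat a_i$ gives
$$N|\langle\hat a_i,\mathbf d\rangle|\le C\ell^{3/2}n .$$

The compensator of $\Sigma$ is $\int\frac{N-m}{S}\,d\langle\hat a_i,\mathbf d\rangle$. The integrator has total variation at most $\mathbb E|\langle\hat a_i,a\rangle|\le2\sqrt T$. The compensator is therefore $O(\ell^{3/2}n+\sqrt{nT\ell})$.

Truncate the jumps at $C\sqrt{T\ell}$. By (D), this w.h.p. changes no jump, and it changes the compensator by at most one. The predictable variation is then at most $CnT\ell$. A martingale with jumps bounded by $A$ and predictable variation bounded by $V$ ever exceeds $x$ with probability at most $\exp(-x^2/(2V+2Ax))$ [18]. A union bound over $i$ and both signs completes the proof. ∎

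### A.2 Reduction to one particle

Define the grid $u_m=\sum_{j\le m}\|\hat a_j\|^2/(nT)$, and put $u_*=u_M$.

**Lemma 2.** *W.h.p. the history admits a process*
$$Y_v=Y^0+B_v+\sum_{u_m\le v}\xi_m,\qquad 0\le v\le u_*,$$
*with the following properties. The variable $Y^0$ has the law of $z(z-g)/J$, and $B$ is a Brownian motion in the joint filtration. The jumps satisfy $|\xi_0|\le\epsilon$ and $|\xi_m|\le b/n$ for $m\ge1$.*

*Probe this particle at each $u_m$ with probability $1-e^{-t_m}$, independently of everything else, and kill it at the first probe with $Y<0$. Its surviving laws before and after that probe agree, within $n^{-30}$ in total variation, with the surviving laws of the test neuron's margin at the start and end of stage $m$.*

*Proof.* Start from $y_0(a)=Y^0+\xi_0$, where $\xi_0=(\|a\|^2-T)/(2\sqrt{nT})$.

Divide the line into cells of length $n^{-10}$. At the end of stage $m$, call a cell *heavy* if the test neuron is alive with margin in it with probability at least $n^{-70}$. Margins exceed $n^{10}$ in absolute value with negligible probability. The other cells therefore carry probability $O(n^{-50})$.

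For a heavy cell, the conditional law $\mu$ of $a$ satisfies $\mu\le n^{70}\mathsf G$, where $\mathsf G$ is the standard Gaussian law. By Gaussian concentration, every closed set $A$ satisfies
$$\mu(A)\le\mathsf G\{x:\operatorname{dist}(x,A)\le C\sqrt\ell\}+n^{-50}.$$
Strassen's theorem [17] states that this condition yields a coupling $(a,a')$ of $\mu$ and $\mathsf G$ with $\mathbb P(\|a-a'\|>C\sqrt\ell)\le n^{-50}$.

These couplings are chosen before $\hat a_{m+1}$ is revealed. By (D) and Markov's inequality, w.h.p. all of them give probability at most $n^{-40}$ to the event $|\langle a-a',\hat a_{m+1}\rangle|>C\ell$.

If $Y_{u_m}$ lies in a heavy cell, draw $(a,a')$ from that cell's coupling and set
$$Y_{u_{m+1}}=y_{m+1}(a),\qquad B_{u_{m+1}}-B_{u_m}=\langle a',\hat a_{m+1}\rangle/\sqrt{nT}.$$
In other cells take a plain Gaussian step. The increment of $B$ is Gaussian and independent of the past, and we interpolate it by a Brownian bridge. By induction, the surviving laws agree up to the probability of the non-heavy cells. Finally, replace each $\xi_m$ by zero whenever it violates its stated bound. The total probability affected is $O(n^{-39})$. ∎

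We now fix a history with all the above properties. Multiply the particle's law by $N/n$, and call the result *mass*. The path $Y$ remains defined after death. We use the following notation:

- $\rho_v$ is the distribution of living mass at $v$, after any probe at $v$.
- $H(v)=\rho_v((-\infty,0))$ is the unstable mass.
- $\Psi(v)$ is the density of $\rho_v$ at zero, defined off the grid.
- $\nu$ is the measure of deaths in $(v,y)$, and $\nu(I)=\nu(I\times\mathbb R)$.
- $t(I)=\sum_{u_m\in I}t_m$ is the clock time spent in $I$.

By (4) and the bound on $\|\hat a_m\|^2$, every interval $I\subset[0,u_*]$ satisfies
$$\big|\nu(I)-|I|\big|\le\epsilon\sqrt{|I|}+\epsilon^2. \tag{5}$$
Integration by parts then gives
$$\Big|\int_{(0,u]}\phi\,d\nu-\int_0^u\phi\,dv\Big|\le2\epsilon|\phi(0)|+\int_0^u|\phi'(v)|\big(\epsilon\sqrt{u-v}+\epsilon^2\big)\,dv. \tag{6}$$

The mass density of $Y^0$ is $J'\exp(Jy-J^2y^2/2z^2)$, where $J\le J'\le2J$. Its mass on $y<0$ is exactly one. Since $|Y_v-Y^0-B_v|=o(1)$,
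$$\rho_v((-\infty,y])\le Ce^{Jy}, \tag{7}$$
and particles whose sign ever differs from that of $Y^0$ have mass $O(J)$.

The total killed mass is thus at most $1+O(J)$. By (5), the cap of $2n$ acceptances is not reached. Hence $t_M=\infty$, $H(u_*)=0$ and $u_*=1+o(1)$. Together with Lemma 1, this removes both restrictions made in A.1.

The definition of the probes gives, for $m<M$,
$$\nu(\{u_m\}\times A)=(e^{t_m}-1)\rho_{u_m}(A),\qquad A\subset(-\infty,0). \tag{8}$$
On an interval $(v,v+x]$ with $x\ge\epsilon^2$, the absolute values of the $\xi_m$ sum to at most $2bx$.

Between grid points, $\rho_v$ solves the heat equation. Let $f(v,y)$ be Lipschitz in $y$ and piecewise smooth. Write $\mathcal Lf=\partial_vf+\frac12\partial_y^2f$, which may contain a Dirac mass $\delta_0$. Then
$$\rho_{v_2}(f)-\rho_{v_1}(f)=\int_{v_1}^{v_2}\rho_v(\mathcal Lf)\,dv-\int_{(v_1,v_2]}f\,d\nu+O\Big(\frac bn\sum_{v_1<u_m\le v_2}\rho_{u_m-}(f^\sharp)\Big). \tag{9}$$
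Here $f^\sharp(v,y)$ is the Lipschitz constant of $f(v,\cdot)$ on $[y-b/n,y+b/n]$. We call the last term the *drift term*.

### A.3 The pseudogap

**Lemma 3.** *If $v\le u\le u_*$ and $\max(\epsilon^2,u-v,H(u))\le x\le10$, then*
$$\rho_v\big(e^{-y_+^2/16x}\big)\le Cx .$$
*The same holds for $\rho_{v-}$. In particular, $H(u_*-s)\le Cs$ for $s\ge\epsilon^2$.*

*Proof.* Let $Q$ be the supremum of $\rho_v((-\infty,y])/(y^2e^y)$ over $y>0$ with $y^2\ge\max(\epsilon^2,H(u))$ and over $v\in[u-y^2,u]$, $v\ge0$. It is finite. For $y\ge1/2$, the ratio is bounded by (7).

Suppose $y<1/2$. Then $u\ge1/2$, because $H\ge1/4$ on $[0,1/2]$. Put $w=u-y^2$ and fix a large constant $D$.

A particle below $Dy$ at $w$ is negative at $u$ with probability at least $c_D$. If it was alive at $w$, it has then either died or contributes to $H(u)$. Hence
$$\rho_w((-\infty,Dy])\le C_D\big(\nu((w,u])+H(u)\big)\le C_Dy^2 .$$
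A particle in $(2^jDy,2^{j+1}Dy]$ at $w$ is below $y$ at $v$ with probability at most $e^{-4^jD^2/8}$. Therefore
$$\rho_v((-\infty,y])\le C_Dy^2+Qy^2\sum_{j\ge0}4^{j+1}D^2e^{2^jD-4^jD^2/8}.$$
Choose $D$ so that the sum is at most $1/2$. Then $Q\le C$. Summing over $y=2^j\sqrt x$ proves the claim. The bound for $\rho_{v-}$ follows by a limit. ∎

### A.4 The exponential stage

**Lemma 4.** *For every $\gamma>0$ there is a scale $s_c\to0$, with $s_c=n^{\pm\gamma}\max(J^4,1/n)$, such that*
$$\big|t([0,u_*-s])-\log(1/s)\big|\le\gamma\log(1/s)+C\qquad(s_c\le s\le1/2). \tag{10}$$
*Moreover, either $s_c<\ell^8/n$ or, with $v_c=u_*-s_c$,*
$$H\ge s_c/2\ \text{ on }[v_c-s_c,v_c],\qquad \rho_{v_c}\big([\sqrt{s_c},2\sqrt{s_c}]\big)\ge c_\gamma s_c. \tag{11}$$

*Proof.* We first solve an ideal problem. Let $\tau$ be the hitting time of zero for a Brownian motion $X$ started at $y$. Define
$$f(s,y)=\begin{cases}\mathbb E_y[(s-\tau)^{-3/4};\ \tau<s],&y\ge0,\\ s^{-1}\,\mathbb E_y[(s-\tau)^{1/4};\ \tau<s],&y\le0.\end{cases}$$
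Then $f(s,y)=s^{-3/4}F(y/\sqrt s)$, where $F$ is positive and continuous with Gaussian decay. Away from zero,
$$\partial_sf=\tfrac12\partial_y^2f-s^{-1}\mathbf 1_{y<0}f .$$
The transform $\mathbb E_ye^{-\lambda\tau}=e^{-|y|\sqrt{2\lambda}}$ gives, for $p>-1$,
$$\frac d{dy}\Big|_{0+}\mathbb E_y[(1-\tau)^p;\ \tau<1]=-\sqrt2\,\frac{\Gamma(p+1)}{\Gamma(p+1/2)} .$$
The values at $p=-3/4$ and $p=1/4$ are opposite, so $F$ is continuously differentiable at zero. If $X$ is killed at rate $1/(1-x)$ when it is negative at time $x$, Itô's formula yields
$$\mathbb E_y[F(2X_{3/4});\ \text{alive}]=4^{-3/4}F(y). \tag{12}$$

For $j\ge1$, put $\sigma_j=4^{-j}$, $v_j=u_*-\sigma_j$ and
$$\mu_j=\rho_{v_j}\big(e^{-|y|/\sqrt{\sigma_j}}\big),\qquad Z_j=\rho_{v_j}\big(F(y/\sqrt{\sigma_j})\big).$$
The initial density gives $\mu_1\asymp Z_1\asymp J$. Fix a small $\beta>0$. Let $j_c$ be the first index with $\mu_j>\beta\sigma_j$ or $\sigma_j<\ell^8/n$, and set $s_c=\sigma_{j_c}$.

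Let $j<j_c$. Particles alive at $v_j$ that later change sign have mass $O(\beta\sigma_j)$. Those that remain negative all die by $u_*$, so by (5) their mass is $(1+O(\beta))\sigma_j$. They die at their first probe. Applying (5) again gives, for $0\le s\le\sigma_j$,
$$e^{-t((v_j,u_*-s])}=s/\sigma_j+O(\beta),\qquad H(u_*-s)=s+O(\beta\sigma_j). \tag{13}$$
The same argument shows that $t([0,v_1])=O(1)$. Summing over $j$ proves (10) for small $\beta$.

Now rescale $[v_j,v_{j+1}]$ diffusively to $[0,3/4]$. The particle stays within $o(1)$ of a Brownian path. Given its path, it survives with probability $\exp(-\int\mathbf 1_{Y<0}\,dt)$. By (13), the distribution function of $dt$ is within $O(\beta)$ of that of $dx/(1-x)$.

The Brownian zero set is Lebesgue-null. By dominated convergence, the particle therefore satisfies (12) up to an error that vanishes as $\beta\to0$ and $n\to\infty$. This holds along every convergent sequence of starting points, and hence uniformly on compact sets. Both sides are also $O(e^{-2|y|})$. Consequently
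$$|Z_{j+1}-4^{-3/4}Z_j|\le\beta'\mu_j,$$
where $\beta'$ can be made arbitrarily small by the choice of $\beta$.

In the rescaled variables, a particle at $y$ contributes at most $Ce^{-2|y|}\le C_1F(y)+\frac1{10}e^{-|y|}$ to $\mu_{j+1}$. Thus $\mu_{j+1}\le C_1Z_j+\mu_j/10$. Choose $C_2\ge5C_1$ with $\mu_1\le C_2Z_1$, and then take $\beta'C_2\le0.05$. Induction gives
$$\mu_j\le C_2Z_j\quad(j\le j_c),\qquad Z_{j+1}=\big(4^{-3/4}+O(\beta')\big)Z_j\quad(j<j_c).$$
Since also $Z_j\le C\mu_j$, we obtain $\mu_j/\sigma_j\asymp J\sigma_j^{-1/4+O(\beta')}$. This gives the stated size of $s_c$, and shows that $s_c\to0$.

Finally, suppose $s_c\ge\ell^8/n$. The first part of (11) follows from (13). We have $\mu_{j_c}>\beta s_c$, so $Z_{j_c-1}\ge cs_c$. Since $\mu_{j_c-1}\le C_2Z_{j_c-1}$ and $F(y)=o(e^{-|y|})$, mass at least $cs_c$ lies in $|y|\le C\sqrt{s_c}$ at $v_{j_c-1}$. With probability at least $c$, such a particle is not probed through $v_c$ and arrives in $[\sqrt{s_c},2\sqrt{s_c}]$. ∎

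In A.5 and A.6 we assume (11), and constants may depend on $\gamma$. Put
$$s_f=C_3\,\epsilon\ell\sqrt{s_c},$$
with $C_3$ large. Then $\epsilon^2\ll s_f\ll s_c$. We shall use the test functions
$$q_x(y)=x^{-1/2}e^{-y_+^2/2x},\qquad \mathcal Lq_{\tau-v}=\tfrac12(\tau-v)^{-3/2}\mathbf 1_{y<0}.$$
They are constant on $y\le0$, so their death term in (9) is controlled by (6).

### A.5 The critical stage: upper bound

**Lemma 5.** *For $s_f\le s\le s_c$,*
$$H(u_*-s)\ge cs^2/s_c,\qquad t((v_c,u_*-s])\le Cs_c/s .$$

*Proof.* Put $u=u_*-s$, $h=\max(H(u),\epsilon^2)$ and $G(x)=\rho_u(q_x)$. We claim that
$$s\le C\sqrt{s_c}\,(\sqrt h+\epsilon\ell). \tag{14}$$
We may assume $h<s$. Lemma 3 gives $G(h)\le C\sqrt h$, and hence $G(x)\le Ch/\sqrt x$ for $x<h$.

For $h\le x\le s$, apply (9) on $(0,u]$ to $q_{u+x-v}-q_{u+h-v}$. Its terms are bounded as follows.

- The initial term is $O(x)$, by (7).
- The integrand of the $\mathcal L$ term is nonpositive. Keeping only $[v_c-s_c,v_c]$ and using (11) bounds this term by $-c(x-h)/\sqrt{s_c}$.
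- By (6), the death term contributes $2\sqrt x-2\sqrt h+O(x+\epsilon\ell)$.
- Since $|\partial_x\partial_yq_x|\le Cx^{-2}e^{-y_+^2/4x}$, Lemma 3 bounds the drift term by
$$\frac{Cb}n\sum_{u_m\le u}\int_h^x\frac{dx'}{x'+u-u_m}\le Cb\ell x .$$

Because $s_c\to0$, these estimates give
$$G(x)\le2\sqrt x-\frac{cx}{\sqrt{s_c}}+C(\sqrt h+\epsilon\ell). \tag{15}$$

A particle at $y$ can die after $u$ only if $y$ plus its Brownian increment falls to $2bs$ or below. The probability that a Brownian motion from $y$ visits $(-\infty,0]$ within time $s$ is
$$\operatorname{erfc}\big(y_+/\sqrt{2s}\big)=\frac1\pi\int_0^s\frac{q_x(y)}{\sqrt{s-x}}\,dx .$$
Raising the barrier to $2bs$ adds at most $Cb\sqrt s\,e^{-y_+^2/4s}$. By (5), Lemma 3 and (15),
$$\begin{aligned}s-2\epsilon\sqrt s\le\nu((u,u_*])&\le\frac1\pi\int_0^s\frac{G(x)}{\sqrt{s-x}}\,dx+Cbs^{3/2}\\&\le s-\frac{cs^{3/2}}{\sqrt{s_c}}+C\sqrt s\,(\sqrt h+\epsilon\ell).\end{aligned}$$
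The range $x<h$ contributes $O(h)$ and is included in the last term. The leading terms $s$ cancel, which proves (14).

For $s\ge s_f$, (14) gives the bound on $H$. By (8), $t_m\le\nu(\{u_m\})/H(u_m)$. Summing over dyadic ranges of $u_*-u_m$ and using (5) gives the time bound. ∎

### A.6 The critical stage: lower bound

For $s_f\le s\le s_c$, define
$$\Lambda(s)=s_c^{-1/2}+\int_s^{u_*}H(u_*-w)\,w^{-5/2}\,dw,\qquad X(s)=\sqrt s\,\Lambda(s).$$
Lemma 3 gives $X\le C$. Our aim is to show that $\Lambda\le C/\sqrt{s_c}$.

**Lemma 6.** *For $\epsilon^2\le h\le s$,*
$$\frac1h\int_{u_*-s}^{u_*}\rho_v\big((-2\sqrt h,0)\big)\,dv+\nu\big((u_*-s,u_*]\times(-\infty,-\sqrt h]\big)\le\frac{Cs^2\Lambda(s)}{\sqrt h}. \tag{16}$$

*Proof.* Let $\chi$ vanish before $u_*-3s$, rise linearly to one at $u_*-2s$, and equal one until $u_*$. Thus $\int\chi=5s/2$. Put
$$f(v,y)=\int_v^{u_*}\chi(\tau)q_{\tau-v}(y)\,d\tau-\frac{5s}2\,q_{u_*+\epsilon^2-v}(y),\qquad \phi(v)=f(v,0).$$
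The slope of $f$ at $y=0+$ is $-\sqrt{2\pi}\,\chi(v)$, so
$$\mathcal Lf=\phi'(v)\mathbf 1_{y<0}-\sqrt{\pi/2}\,\chi(v)\,\delta_0 .$$

Write $w=u_*-v$ and $x=w+\epsilon^2$. The two parts of $f$ have equal total weight, so they cancel to first order for large $w$. Differentiation gives
$$\begin{array}{lll}w\ge2s:& |\phi'|\le Cs^2w^{-5/2},& f^\sharp\le Cs^2w^{-2}e^{-y_+^2/16w};\\[2pt] w<2s:& 0\le-\phi'\le C(w^{-1/2}+sx^{-3/2}),\quad& f^\sharp\le Csx^{-1}e^{-y_+^2/16x}.\end{array}$$

Apply (9) on $(0,u_*]$, using Lemma 3 with $u=u_*$. The boundary terms are $O(s^2+s\epsilon)$, and the drift term is $O(b\ell s^2)$. Next,
$$\int_0^{u_*}\phi\,dv=2\int\chi(\tau)\big(\sqrt\tau-\sqrt{u_*+\epsilon^2}+\epsilon\big)\,d\tau=O(s^2+s\epsilon).$$
By (6), the death term is therefore $O(s^2+s\epsilon\ell)$. Finally, $\int\phi'H\le Cs^2\Lambda(s)$. Since $s\ge s_f$ implies $\epsilon\ell\le s\Lambda(s)$, we conclude that
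$$\int_{u_*-2s}^{u_*}\Psi(v)\,dv\le Cs^2\Lambda(s). \tag{17}$$

By the definition of $\Lambda$, some $v_1\in[u_*-2s,u_*-s]$ has $H(v_1)\le Cs^{3/2}\Lambda(s)$. Apply (9) on $(v_1,u_*]$ to $p(y)=1-e^{-y_-/\sqrt h}$, where $y_-=\max(-y,0)$. We have
$$\mathcal Lp=\frac{\delta_0}{2\sqrt h}-\frac{e^{y/\sqrt h}}{2h}\mathbf 1_{y<0},\qquad \rho_{u_*}(p)=0 .$$
The left side of (16) is thus at most a constant times
$$H(v_1)+h^{-1/2}\int_{v_1}^{u_*}\Psi\,dv+bs^2h^{-1/2}.$$
Now use (17) and $h\le s$. ∎

Call an interval $I$ *fast* if $t(I)\le1$.

**Lemma 7.** *Let $100\epsilon^2\le h\le s$.*

*(a) The interval $(u_*-s,u_*]$ contains at most $Cs^2\Lambda(s)h^{-3/2}$ disjoint fast intervals of length $2h$.*

*(b) If $H(v)\ge60h$ and $v+3h<u_*$, then $(v+h,v+3h]$ is fast.*

*Proof.* (a) We show that each fast interval contributes at least $ch$ to the left side of (16). By (5), mass at least $h/2$ dies in its first half. If half of this mass dies in $(-\infty,-\sqrt h]$, we are done.

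Otherwise, since $\sum(e^{t_m}-1)\le e-1$, (8) gives a grid point $u_m$ in the first half with $\rho_{u_m}((-\sqrt h,0))\ge h/8$. For each $x\in[h/2,h]$, a fixed fraction of this mass remains unprobed and lies in $(-2\sqrt h,0)$ at $u_m+x$. This gives the required contribution.

(b) A particle negative at $v$ is negative at any given $v'\in[v+h,v+3h]$ with probability at least $1/3$. Hence $H(v')\ge20h-\nu((v,v+3h])\ge11h$. By (5) and (8), the clock time of the interval is at most $6h/11h<1$. ∎

**Lemma 8.** *For every $\theta>0$ there is $s\in[c_\theta s_c,s_c]$ with $X(s)\le8\theta$.*

*Proof.* We may assume $\theta<1$. Put $s_j=2^{-j}s_c$ and $I_j=(u_*-s_j,u_*-s_{j+1}]$, for $j\ge1$ with $s_j\ge s_f$. Call $j$ *bad* if $H>\theta s_j$ somewhere in $I_j$. We first bound the number of bad indices.

List the bad indices of one parity as $j_1<j_2<\cdots$. Lemma 7(b) gives disjoint fast intervals
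$$V_k=(\alpha_k,\alpha_k+2h_k]\subset I_{j_k}\cup I_{j_k+1},\qquad h_k=\theta s_{j_k}/60 .$$
Define
$$\omega_x(y)=y_+x^{-3/2}e^{-y^2/2x},\qquad A_k=\rho_{\alpha_k}(\omega_{h_k}).$$
Lemma 3 gives $A_k\le C_\theta$.

The function $\omega_{\tau-v}$ vanishes where deaths occur, and $\mathcal L\omega_{\tau-v}=\frac12(\tau-v)^{-3/2}\delta_0$. Apply (9) on $(v_c,\alpha_k]$ with $\tau=\alpha_k+h_k$. By (11), the initial term is at least $c$. On this interval $\tau-v\ge c\theta(u_*-v)$, so Lemma 3 bounds the drift term by $C_\theta b$. Therefore
$$A_k\ge c+\frac12\sum_{i<k}s_{j_i}^{-3/2}\int_{V_i}\Psi\,dv-C_\theta b. \tag{18}$$

Consider the particles alive and positive at $\alpha_i$. They avoid all probes in $V_i$ with probability at least $1/e$, independently of their paths. Apply (9) to their unkilled evolution with $f=y_-$, so that $\mathcal Lf=\delta_0/2$. For $y\ge0$ we have $\mathbb E(y+B_{2h})_-\ge cy\,e^{-y^2/2h}$. A particle starting at $y$ contributes at most $Cbh\,e^{-y^2/16h}$ to the drift term. Hence, by Lemma 3,
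$$\int_{V_i}\Psi\,dv\ge ch_i^{3/2}A_i-Cbh_is_{j_i}.$$
Substituting in (18) gives $A_k\ge c/2+c_\theta\sum_{i<k}A_i$. Since $A_k\le C_\theta$, the number of bad indices is bounded by a constant depending on $\theta$.

For any fixed $r$, a run of $r$ consecutive good indices therefore occurs within a bounded number of scales. A good index satisfies $X(s_{j+1})\le X(s_j)/\sqrt2+2\theta$. At the end of the run, $X\le C2^{-r/2}+7\theta$. Choose $r$ large. ∎

**Lemma 9.** *For $s_f\le s\le cs_c$,*
$$t((u_*-s,u_*-s/2])\ge cs_c/s .$$

*Proof.* Suppose that $X(s)$ is below a small constant, and put $h=C_4sX(s)^{2/3}$. Then $\epsilon^2\ll h<s/12$. For $C_4$ large, Lemma 7(a) excludes fast intervals of length $2h$ in $(u_*-s,u_*]$. Lemma 7(b) then gives $H\le60h$ on $[u_*-s,u_*-s/4]$.

Let $v\in I=[u_*-s,u_*-s/2]$. By (5) and (8), $e^{t((v,v+h])}-1\ge1/120$. A living particle in $(-\infty,-2\sqrt h]$ at $v$ therefore dies in $(v,v+h]\times(-\infty,-\sqrt h]$ with probability at least $c$. Integrating over $v$ and using both terms of (16) gives
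$$\int_IH\,dv\le C\sqrt h\,s^2\Lambda(s).$$
It follows that
$$\Lambda(s/2)\le\big(1+CX(s)^{1/3}\big)\Lambda(s),\qquad X(s/2)\le0.8\,X(s).$$
Lemma 8 supplies a starting scale comparable to $s_c$. The product of the successive factors converges. Thus $\Lambda(s)\le C/\sqrt{s_c}$ throughout $[s_f,s_c]$.

Now take $h=C_5s^2/s_c$. For $s_f\le s\le cs_c$ we have $100\epsilon^2\le h\le s/100$. The interval $(u_*-s,u_*-s/2]$ contains at least $s/5h$ disjoint intervals of length $2h$. By Lemma 7(a), at most $CC_5^{-1/2}s/h$ of them are fast. For $C_5$ large, at least $s/10h$ of them each take more than one unit of clock time. ∎

### A.7 End of the proof

Apply Lemma 4 with a parameter $\gamma'$ much smaller than $\gamma$. Since $J^4=n^{2+o(1)}/T^2$,
$$ns_c=n^{\pm2\gamma'}(1+n^3/T^2).$$
The number of acceptances after $u_*-s$ is comparable to $ns$ whenever $s\ge\epsilon^2$. By (10), the time $t_c=t([0,u_*-s_c])$ tends to infinity and is $O(\ell)$.

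If $s_c<\ell^8/n$, only $O(\ell^8)$ acceptances remain after $t_c$. Each takes time at most $3\ell$, so (2) holds.

Otherwise, Lemmas 5 and 9 give
$$t((v_c,u_*-s])\asymp s_c/s\qquad(s_f\le s\le cs_c). \tag{19}$$
The final $O(ns_f)=O(\ell^2\sqrt{ns_c})$ acceptances each take time at most $3\ell$. The time of the last acceptance therefore lies between $c\sqrt{ns_c}/\ell^2$ and $C\ell^3\sqrt{ns_c}$. This proves (2).

For $t\le1$, both sides of (3) have order $n$. If the stated range contains larger $t$, then $n^{3/2}/T\ge n^\gamma$, and (19) applies. Let $s$ be the remaining grid length at clock time $t$. For $t\le t_c$, (10) gives $s=n^{O(\gamma')}e^{-t}$, with $s\ge cs_c$. For the remaining $t$ in the range, (19) gives $s\asymp s_c/(1+t-t_c)$. Since $t_c=O(\ell)$, these two estimates yield (3).

The claim about the error follows because each acceptance lowers $\Phi$ by an amount between $\eta$ and $C\sqrt\ell$. ∎

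## Appendix B: Proof of Theorem 2

A union bound over sets of at most $2n$ columns shows that w.h.p. $\|r_m-r_{m'}\|^2\le2|m-m'|T$ for all $m,m'$. Given the history, an off column has density at most $1/S\le2$ with respect to the Gaussian law. Hence, w.h.p., every neuron still off in stage $m'>m$ satisfies
$$|y_{m'}-y_m|\le C\sqrt{\ell(m'-m)/n}. \tag{20}$$

A trial at margin $y$ has $T\Delta^2=4ny^2$. By (20), the margin changes by at most $Cy/\sqrt\ell$ during the following sleep. A sleeping neuron would therefore be rejected, and by Lemma 1 so would a retired one. Deleting their rings realizes Algorithm 2 and leaves all acceptances unchanged.

There are at most $N$ first trials, so it remains to count repeated ones. Let $H_m$ be $N/n$ times the probability that the test neuron is alive with negative margin at the start of stage $m$. Put $h_m=\max(H_m,\epsilon^2)$. Let $Q_m(y)$ count the off neurons with margin below $y$ in that stage.

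Given the history at the start of the stage, $Q_m(y)$ is binomial. Chernoff's bounds, Lemmas 2 and 3, and (7) show that w.h.p. $Q_m(0)\ge cnH_m-C\ell$ for all $m$, and
$$Q_{m'}(y)\le Cny^2\quad\text{whenever } m'\le m,\ \ y>0,\ \ \max(h_m,u_m-u_{m'})\le y^2\le C\ell^2. \tag{21}$$

*Trials at margin below $\sqrt{h_m}$.* In a stage that ends with an acceptance, their number is dominated by a geometric variable of mean $Q_m(\sqrt{h_m})/Q_m(0)\le C\ell^2$. W.h.p. there are at most $C\ell^3$ in every such stage. In the last stage $Q_M(0)=0$, so only $O(\ell^2)$ neurons qualify, and each is tried at most once. These trials number $O(n\ell^3)$ in total.

*Repeated trials at margin $y\ge\sqrt{h_m}$.* Suppose the neuron's previous trial took place $d$ stages earlier, at margin $y'$. The sleep rule gives $d\ge4ny'^2/\log^2N$, so (20) gives $y\le C\ell\sqrt{d/n}$. Thus $y\le C\ell$ and $d\ge cny^2/\ell^2$.

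Charge this trial to the pairs (neuron, stage) for its most recent $\lceil cny^2/\ell^2\rceil$ stages. Different trials receive disjoint sets of pairs. By (20), the margin is below $2y$ at each charged stage.

Fix a dyadic range $y\in[y_0,2y_0)$. By (21), each charged stage has at most $Cny_0^2$ neurons with margin below $4y_0$. There are at most $2n$ stages, so the number of trials in this range is at most
$$\frac{2n\cdot Cny_0^2}{cny_0^2/\ell^2}=O(n\ell^2).$$
There are $O(\ell)$ dyadic ranges between $\epsilon$ and $C\ell$. The total number of epochs is therefore at most $N+O(n\ell^3)$. ∎
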